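\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[A martingale proof of moderate deviations]
{A martingale proof of moderate deviations for the $L_1$-norm of kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zaitsev's theorems on moderate deviations and strong
approximation for the $L_1$-norm of a centered kernel density estimator. The
density is arbitrary. The norm is written as a martingale whose conditional
variances are nearly constant, and the Skorokhod embedding is applied. No
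cumulant estimates or de-Poissonization theorems are needed. For densities with
power-type singularities, the known zones of moderate deviations are recovered
and enlarged.
\end{abstract}

\subjclass{Primary 60F10; secondary 60F05, 60G42, 62G07}

\maketitle

\noindent Consider independent real random variables $X,X_1,X_2,\ldots$ with a
common density $f$, bandwidths $h_n>0$, and the estimator
\[
f_n(x)\df\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad x\in\R .
\]
The kernel $K$ vanishes outside $[-1/2,1/2]$, has integral one, and satisfies
$\kappa\df\sup|K|<\infty$. With $\|\cdot\|$ standing for the norm in $L_1(\R)$, put
\[
W_n\df\sqrt n\,\big(\|f_n-\E f_n\|-\E\|f_n-\E f_n\|\big),\qquad \sigma_n^2\df\E W_n^2,
\]
\[
\rho(t)\df\frac1{\|K^2\|}\int K(u)K(u+t)\,du,\qquad
\sigma^2\df\|K^2\|\int_{-1}^1\varphi(\rho(t))\,dt,
\]
where
\[
\varphi(r)\df\frac2\pi\int_0^r\arcsin t\,dt=\frac2\pi\big(r\arcsin r+\sqrt{1-r^2}-1\big).
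\]
Since $\rho$ is continuous, $\rho(0)=1$ and $0\le\varphi<1/2$, we have
$0<\sigma^2\le\|K^2\|\le\kappa^2$. Let $Z$ be standard normal, and let $F$ and
$\Phi$ be the distribution functions of $W_n/\sigma$ and $Z$. We are interested
in those $x=x_n>0$ for which
\begin{equation}\label{md}
\frac{F(-x)}{\Phi(-x)}\to1\quad\text{and}\quad\frac{1-F(x)}{1-\Phi(x)}\to1,
\quad\text{as }n\to\infty .
\end{equation}

The problem of the limit law of the $L_1$-error goes back to Devroye and
Gy\"orfi \cite{dg}. Under regularity conditions it was treated by Cs\"org\H{o}
and Horv\'ath \cite{ch} and Horv\'ath \cite{h}. Using the Poissonization method
of Beirlant and Mason \cite{bm}, Mason showed that $W_n\to_d\sigma Z$ for every
$f$ when $h_n\to0$ and $nh_n^2\to\infty$; see \cite[Theorem 8.9]{er} and Gin\'e,
Mason and Zaitsev \cite{gmz}. Zaitsev \cite{z03} obtained a rate of strong
approximation and a general zone for (\ref{md}), and in \cite{z18} he evaluated
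this zone for densities with power-type singularities. His proof removes
exceptional sets, bounds the cumulants of a Poissonized sum of $1$-dependent
vectors, and returns to the sample by the quantitative de-Poissonization theorem
of \cite{z02}.

Our purpose is to prove these results without those steps. Set
\[
P_n\df\sup_x\PP\{x\le X\le x+2h_n\},
\]
\[
L_n\df\int\big|h_n^{-1}\PP\{|X-x|\le h_n/2\}-f(x)\big|\,dx,
\]
and write $\lambda(\cdot)$ for the Lebesgue measure.\medskip

\begin{theorem}\label{t1}
Let $h_n\to0$ and $nh_n^2\to\infty$, and let $E_n$ be Borel sets such that
\begin{equation}\label{sets}
\phi_n\df\PP\{X\notin E_n\}\to0,\qquad \lambda(E_n)\big/\sqrt{nh_n^2}\to0 .
\end{equation}
Put $\Gamma_n\df P_n+\phi_n+L_n$. Then $(\ref{md})$ holds whenever
\begin{equation}\label{zone}
0<x=x_n=o\big(\min\{P_n^{-1/6},\ \Gamma_n^{-1/4}\}\big).
\end{equation}
Moreover, for each sufficiently large $n$, the sample and $Z$ can be defined on
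one probability space so that, for all $x,z>0$,
\begin{equation}\label{sa}
\PP\{|W_n-\sigma Z|\ge x+z\}\le13\exp\Big\{-\frac{x}{A_0\kappa P_n^{1/2}}\Big\}
+\PP\{\Gamma_n^{1/2}|Z|\ge z\},
\end{equation}
where $A_0$ is an absolute constant.
\end{theorem}\medskip

This contains the main results of \cite{z03}, which are Theorems 2--4 in
\cite{z18}. There the sets $E_n$ satisfy (\ref{sets}) and several further
conditions, and (\ref{md}) is asserted for
\begin{equation}\label{old}
x=o\big(\min\{\tau_n^{-1/3},\ \Omega_n^{-1/6}(\log^*\log^*(1/\Omega_n))^{1/3},\
y_n^{-1},\ \delta_n^{-1/2}\}\big).
\end{equation}
Of the definitions of these quantities we need only that, for large $n$,
\[
\tau_n\ge A\big(\|K^2\|\kappa^2\sigma^{-4}\big)^{3/2}P_n^{1/2},\qquad
\Omega_n\ge2P_n+2\phi_n+L_n,
\]
\[
\delta_n\ge A\kappa\,\Omega_n^{1/2},\qquad y_n\ge0,
\]
where $A$ is the absolute constant of those theorems. These bounds result from
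dropping nonnegative summands and the ratio $\sup_{E_n}f/\inf_{E_n}f\ge1$. Take
$A\ge\max\{13,A_0\}$. As $\kappa\ge\max\{1,\sigma\}$, we get
$\sigma\tau_n\ge A_0\kappa P_n^{1/2}$ and $\delta_n\ge\Gamma_n^{1/2}$. Hence
(\ref{old}) implies (\ref{zone}), and (\ref{sa}) implies
\[
\PP\{|W_n-\sigma Z|\ge y_n+x+z\}\le
A\big(e^{-x/(A\sigma\tau_n)}+\PP\{|\delta_nZ|\ge z/2\}\big).
\]
The inequalities of Theorems 2 and 3 in \cite{z18} differ from this one only by
additional nonnegative terms in the threshold or on the right-hand side.

We derive Theorem \ref{t1} from a statement in which no sets have to be chosen.
Let
\[
\omega_n\df\sup_{|t|\le h_n}\|f(\cdot+t)-f\|,\qquad
\theta_n\df\int\min\Big\{f(y),\sqrt{f(y)/(nh_n)}\Big\}\,dy .
\]
From now on, $A$ denotes absolute constants and $C$ constants depending only on
$K$. Their values may vary.\medskip

\begin{theorem}\label{t2}
For any $f$, $n$ and $h_n$, the sample and $Z$ can be defined on one probability
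space so that
\begin{equation}\label{coup}
\PP\big\{|W_n-\sigma_nZ|\ge A\kappa\,(P_n^{1/2}+n^{-1/4})\,u\big\}\le13e^{-u}
\quad\text{for all }u>0 .
\end{equation}
Furthermore,
\begin{equation}\label{var}
|\sigma_n^2-\sigma^2|\le C\,(P_n+\omega_n+\theta_n).
\end{equation}
\end{theorem}\medskip

\begin{corollary}\label{c1}
If $h_n\to0$ and $nh_n\to\infty$, then $(\ref{md})$ holds for
\[
0<x=x_n=o\big(\min\{P_n^{-1/6},\ (\omega_n+\theta_n)^{-1/2},\ n^{1/12}\}\big).
\]
If $nh_n^2\to\infty$, the term $n^{1/12}$ can be omitted.
\end{corollary}\medskip

The proof rests on one observation. An extra sample point at $y$ changes
$n\|f_n-\E f_n\|$ by a bounded amount, which depends only on the sample points
within distance $h_n$ of $y$. The conditional variances of the Doob martingale
of $W_n$ average such local quantities over $y$, and so they are nearly constant.

Several ingredients are borrowed. The martingale decomposition of a norm is due
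to Yurinskii \cite{y}; for its use in density estimation see Devroye \cite{d}.
Martingale differences are studied through the effect of one added point by
Penrose and Yukich \cite{py}, and partial resampling, as in (\ref{res}) below,
is used by Chatterjee \cite{c}. The Poisson comparison in Lemma \ref{l1} is a
standard inequality, cf.\ \cite{gmz}. The rescaling in Lemma \ref{l2} is a
discrete version of a coupling of Eldan, Mikulincer and Zhai \cite{emz}. We pass
from a coupling to (\ref{md}) as in \cite{z03}. For moderate deviations of
general martingales, which are not used here, see Fan and Shao \cite{fs} and
Fang, Koike and Su \cite{fks}.

Apart from textbook facts, such as Bernstein's inequality, we use two classical
results.

\smallskip
(S) \emph{The Skorokhod embedding} \cite[Theorem A.1]{hh}. Let
$\zeta_1,\ldots,\zeta_n$ be martingale differences with $|\zeta_k|\le2$ and
nonrandom conditional variances $b_k^2$. There exist a Brownian motion $B$, a
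filtration $(\mathcal G_k)$ and adapted variables $T_k\ge0$ such that
$B(\sum T_k)$ has the law of $\sum\zeta_k$,
\[
\E(T_k\mid\mathcal G_{k-1})=b_k^2,\qquad
\E(T_k^r\mid\mathcal G_{k-1})\le2\,r!\,4^r,\quad r=2,3,\ldots
\]

\smallskip
(BE) \emph{The Berry--Esseen inequality} in dimension $d\le2$; see Bentkus
\cite{b}. Let a sum of independent centered vectors $Y_i$ have a nonsingular
covariance matrix $\Sigma$. On convex sets, its law differs from $N(0,\Sigma)$
by at most $A\sum\E|\Sigma^{-1/2}Y_i|^3$. If $|Y_i|\le M$ and $\Lambda$ is the
least eigenvalue of $\Sigma$, this is at most $AM\Lambda^{-1/2}$, because
$\sum\E|\Sigma^{-1/2}Y_i|^2=d$.
\medskip

We begin with the martingale. Write $h=h_n$ and $P=P_n$, and let $\mathcal F_k$
be generated by $X_1,\ldots,X_k$. Put
\[
\xi_i(x)\df K\Big(\frac{x-X_i}h\Big),\qquad
S_k\df\sum_{i\le n,\ i\ne k}(\xi_i-\E\xi_i),\qquad U_k\df S_k-\E\xi_k,
\]
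\[
\Delta_k(y)\df\int_{-1/2}^{1/2}\big(|U_k(y+hu)+K(u)|-|U_k(y+hu)|\big)\,du .
\]
The substitution $x=X_k+hu$ gives
\[
n\|f_n-\E f_n\|=h^{-1}\|U_k+\xi_k\|=h^{-1}\|U_k\|+\Delta_k(X_k),
\]
and $U_k$ does not involve $X_k$. Let $G_k(y)$ be the result of integrating
$X_{k+1},\ldots,X_n$ out of $\Delta_k(y)$, and let $\overline G_k\df\int G_kf$. Then
\begin{equation}\label{mart}
W_n=n^{-1/2}\sum_{k=1}^n\eta_k,\qquad \eta_k\df G_k(X_k)-\overline G_k,
\end{equation}
is the martingale decomposition of $W_n$. Clearly $|\Delta_k|,|G_k|\le\kappa$ and
$|\eta_k|\le2\kappa$. Define $a_k,b_k\ge0$ and $c_k$ by
\[
a_k^2\df\E(\eta_k^2\mid\mathcal F_{k-1})=\int(G_k-\overline G_k)^2f,\qquad
b_k^2\df\E a_k^2,\qquad c_k\df\E\overline G_k .
\]

Call a random function $H(y)$ \emph{local} if, for some fixed $m$, it is a
measurable function of $y$ and of the set $\{X_1,\ldots,X_m\}\cap[y-h,y+h]$.
Thus $G_k$ is local, with $m=k-1$. We use the subgaussian norm
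$\|Y\|_\psi\df\inf\{t>0:\E e^{Y^2/t^2}\le2\}$, which dominates
$(\E Y^2)^{1/2}$.\medskip

\begin{lemma}\label{l1}
If $H$ is local with values in $[0,1]$, then there is a constant $b\in[0,1]$ such
that $\big\|(\int Hf)^{1/2}-b\big\|_\psi\le A\sqrt P$.
\end{lemma}

\begin{proof}
We may assume that $P\le1/4$, that $m\ge1$, and that $0$ is a median of $X$. For
integers $j$, let $I_j=[2jh,(2j+2)h)$ and $J_j=[(2j-1)h,(2j+3)h)$. The integral
$\int_{I_j}Hf$ lies in $[0,P]$ and is determined by the sample points in $J_j$.
Divide the indices into four classes, according to parity and to whether
$j\ge0$. Within a class the intervals $J_j$ are disjoint, and their union $J$
satisfies $\PP\{X\in J\}\le1/2+P\le3/4$. Fix a class, and let $Y$ be the sum of
its integrals.

Let $\PP^*$ refer to a Poisson process of intensity $mf$ in place of the sample.
Under $\PP^*$ the summands of $Y$ are independent. If $\mu$ is the mean of $Y$
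under $\PP^*$, their variances add up to at most $P\mu$. The inequality
$|\sqrt Y-\sqrt\mu|\ge t>0$ implies $|Y-\mu|\ge tw$, where
$w=\max\{t,\sqrt\mu\}$. By Bernstein's inequality,
\[
\PP^*\{|\sqrt Y-\sqrt\mu|\ge t\}\le2\exp\Big\{-\frac{t^2w^2}{2P(\mu+tw/3)}\Big\}
\le2e^{-3t^2/(8P)} .
\]

The sample is the Poisson process conditioned to have $m$ points, an event of
probability at least $1/(e\sqrt m)$. The number of points outside $J$ is
independent of the points in $J$. It is Poisson with mean at least $m/4$, so it
takes each value with probability at most $2/\sqrt m$. Therefore
$\PP\le2e\,\PP^*$ on events determined by the points in $J$. It follows that
$\|\sqrt Y-\sqrt\mu\|_\psi\le A\sqrt P$ under $\PP$. The four classes are now
combined by the inequality
\[
\Big|\Big(\sum_{r=1}^4Y_r\Big)^{1/2}-\Big(\sum_{r=1}^4\mu_r\Big)^{1/2}\Big|
\le\sum_{r=1}^4\big|\sqrt{Y_r}-\sqrt{\mu_r}\big| .\qedhere
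\]
\end{proof}

In a bound for $\|Y-b\|_\psi$ we may, at the cost of a factor $2$, replace the
constant $b$ by $\E Y$, or by $(\E Y^2)^{1/2}$ if $Y,b\ge0$. Apply Lemma \ref{l1}
to $(G_k+\kappa)/(2\kappa)$. Since squaring is Lipschitz on $[0,1]$, this gives
the first of the bounds
\begin{equation}\label{conc}
\|\overline G_k-c_k\|_\psi\le A\kappa\sqrt P,\qquad \|a_k-b_k\|_\psi\le A\kappa\sqrt P .
\end{equation}
For the second, apply the lemma to $(G_k-c_k)^2/(2\kappa)^2$, and note that $a_k$
differs from $(\int(G_k-c_k)^2f)^{1/2}$ by at most $|\overline G_k-c_k|$.\medskip

\begin{lemma}\label{l2}
Let $\eta_1,\ldots,\eta_n$ be any martingale differences with $|\eta_k|\le1$,
conditional standard deviations $a_k$ and standard deviations $b_k$. Suppose that
$\|a_k-b_k\|_\psi\le\tau$ for all $k$, where $\tau\ge n^{-1/4}$. Put
$W=n^{-1/2}\sum\eta_k$ and $s^2=\E W^2$. Then, on an extension of the probability
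space, there is a standard normal $Z$ such that
\[
\PP\{|W-sZ|\ge10\tau u\}\le13e^{-u}\quad\text{for all }u>0 .
\]
\end{lemma}

\begin{proof}
Assume $s>0$, the other case being trivial. Add an independent symmetric sign
$\epsilon_k$ to the filtration at each step $k$, and set
\[
\zeta_k=(b_k/a_k)\,\eta_k\quad\text{if }a_k>b_k/2,\qquad
\zeta_k=b_k\epsilon_k\quad\text{otherwise}.
\]
These are martingale differences with $|\zeta_k|\le2$ and conditional variances
$b_k^2$. The conditional variance of $\eta_k-\zeta_k$ is $(a_k-b_k)^2$ in the
first case, and $a_k^2+b_k^2\le5(a_k-b_k)^2$ in the second. Put
\[
R=n^{-1/2}\sum(\eta_k-\zeta_k),\qquad Q=5n^{-1}\sum(a_k-b_k)^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives
$\E e^{tR-t^2Q}\le1$ for $|t|\le\sqrt n/3$. Take $t=\pm1/(3\tau)$. Then
$\E e^{t^2Q}\le2$ by convexity, and $\E e^{tR/2}\le\sqrt2$ by the
Cauchy--Schwarz inequality. Hence
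\begin{equation}\label{R}
\PP\{|R|\ge6\tau u\}\le3e^{-u}.
\end{equation}

Now apply (S), and let $T=\sum T_k$. Expanding the exponential, we find
$\E(e^{tT_k}\mid\mathcal G_{k-1})\le\exp\{tb_k^2+64t^2\}$ for $|t|\le1/8$. The
choice $t=\pm1/(8\sqrt n)$ yields
\[
\PP\{|T-ns^2|\ge8u\sqrt n\}\le2e^{1-u}\le6e^{-u}.
\]
By the reflection principle, the maximum of $|B(t)-B(ns^2)|$ over
$|t-ns^2|\le8u\sqrt n$, $t\ge0$, reaches $4un^{1/4}$ with probability at most
$4e^{-u}$. So, with $Z=B(ns^2)/(s\sqrt n)$,
\begin{equation}\label{B}
\PP\{|n^{-1/2}B(T)-sZ|\ge4\tau u\}\le10e^{-u}.
\end{equation}
The variables $n^{-1/2}B(T)$ and $W-R$ have the same law. We can therefore
generate $Z$ from its conditional law so that $(W-R,Z)$ is distributed as
$(n^{-1/2}B(T),Z)$. It remains to add (\ref{R}) and (\ref{B}).
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t2}$]
Inequality (\ref{coup}) follows from (\ref{mart}), (\ref{conc}) and Lemma
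\ref{l2} applied to $\eta_k/(2\kappa)$. In the proof of (\ref{var}), the
constants in $O(\cdot)$ depend only on $K$. By (\ref{mart}) and (\ref{conc}),
\[
\sigma_n^2=\frac1n\sum_{k=1}^n\Big(\int\E G_k^2(y)\,f(y)\,dy-c_k^2\Big)+O(P),
\]
and $c_k^2\le\kappa\int|\E G_k(y)|f(y)\,dy$. Fix $y$ with $f(y)>0$, and put
\[
N=nhf(y),\qquad \varepsilon=P+\int_{-1}^1\Big|\frac{f(y+ht)}{f(y)}-1\Big|\,dt .
\]
We shall show that
\begin{equation}\label{pt}
\max_k|\E G_k(y)|+\Big|\frac1n\sum_{k=1}^n\E G_k^2(y)-\sigma^2\Big|
\le C\big(\varepsilon+\min\{1,N^{-1/2}\}\big).
\end{equation}
Integration against $f(y)\,dy$ then gives (\ref{var}).

The left-hand side of (\ref{pt}) is bounded by $C$, so we may assume that
$N\ge2$ and that $\varepsilon$ is less than a small constant depending on $K$.
Then $hf(y)\le\PP\{|X-y|\le h\}\le\min\{P,3hf(y)\}$, and in particular $N\le n$.
Let $|u|,|v|\le1/2$. The product of the means of $\xi_1(y+hu)$ and $\xi_1(y+hv)$
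is $O(Phf(y))$, whence
\begin{align*}
&\cov\big(\xi_1(y+hu),\xi_1(y+hv)\big)\\
&\qquad=h\int_{-1}^1K(u-t)K(v-t)f(y+ht)\,dt+O(Phf(y))\\
&\qquad=hf(y)\big(\|K^2\|\rho(v-u)+O(\varepsilon)\big).
\end{align*}
So these two variables have correlation $r=\rho(v-u)+O(\varepsilon)$, and the
variance of $S_k(y+hu)$ is at least $N/C$. By (BE) with $d=1$,
\[
\PP\{|S_k(y+hu)|\le2\kappa\}+|\E\sgn S_k(y+hu)|\le CN^{-1/2}.
\]
When $|S_k(y+hu)|>2\kappa$, the integrand in $\Delta_k(y)$ equals
$K(u)\sgn S_k(y+hu)$. Thus
\begin{equation}\label{sign}
\E\Big|\Delta_k(y)-\int K(u)\sgn S_k(y+hu)\,du\Big|\le CN^{-1/2},
\end{equation}
and $\E G_k(y)=\E\Delta_k(y)=O(N^{-1/2})$.

Let a prime indicate that $X_{k+1},\ldots,X_n$ are replaced by independent
copies. By conditional independence and (\ref{sign}),
\begin{equation}\label{res}
\E G_k^2(y)=\E\Delta_k(y)\Delta_k'(y)=\iint K(u)K(v)\,q_k\,du\,dv+O(N^{-1/2}),
\end{equation}
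where $q_k=\E\big(\sgn S_k(y+hu)\,\sgn S_k'(y+hv)\big)$. The pair
$(S_k(y+hu),S_k'(y+hv))$ is a sum of independent centered vectors bounded by $C$.
Its correlation is $t_kr$, where $t_k=(k-1)/(n-1)$, so the least eigenvalue of its
covariance matrix is at least $N(1-t_k)/C$. For a centered normal pair with
correlation $t_kr$, the product of the signs has mean $\frac2\pi\arcsin(t_kr)$.
Applying (BE) to the four quadrants, we get
\[
q_k=\frac2\pi\arcsin(t_kr)+O\big(N^{-1/2}(1-t_k)^{-1/2}\big),\qquad k<n .
\]
Now $\sum_{k<n}(1-t_k)^{-1/2}\le2n$, $|q_n|\le1$ and $1/n\le N^{-1/2}$. Comparing
the Riemann sum of a monotone function with its integral, we obtain
\[
\frac1n\sum_{k=1}^nq_k=\chi(r)+O(N^{-1/2}),\qquad
\chi(r)\df\frac2\pi\int_0^1\arcsin(tr)\,dt .
\]
Since $|\chi'|\le\int_0^1t(1-t^2)^{-1/2}dt=1$, replacing $r$ by $\rho(v-u)$ costs
$O(\varepsilon)$. Finally, $r\chi(r)=\varphi(r)$, so that
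\[
\iint K(u)K(v)\,\chi(\rho(v-u))\,du\,dv
=\|K^2\|\int_{-1}^1\rho(t)\chi(\rho(t))\,dt=\sigma^2 .
\]
Averaging (\ref{res}) over $k$ proves (\ref{pt}).
\end{proof}

\begin{proof}[Proof of Corollary $\ref{c1}$]
For every density, $P_n\to0$ and $\omega_n\to0$, while $\theta_n\to0$ by dominated
convergence. Put $w=1+x$ and $\nu=P_n^{1/2}+n^{-1/4}$. The assumption on $x$ and
(\ref{var}) give $\epsilon\df(w^3\nu)^{1/2}\to0$ and $w^2|\sigma_n-\sigma|\to0$.
Take $u=w^2/\epsilon$ in (\ref{coup}), so that $\nu u=\epsilon/w$. Then
\[
1-\Phi(x_+)-13e^{-u}\le1-F(x)\le1-\Phi(x_-)+13e^{-u},
\]
where $x_\pm=(\sigma x\pm A\kappa\epsilon/w)/\sigma_n=x+o(1/w)$. Here
$e^{-u}=o(1-\Phi(x))$. Also $1-\Phi(x_\pm)\sim1-\Phi(x)$, because the derivative
of $\log(1-\Phi(t))$ is $O(1+|t|)$. The left tail is treated in the same way.

A fixed interval of probability at least $1/2$ is covered by $O(1/h_n)$ intervals
of length $2h_n$. Hence $h_n=O(P_n)$, and $nh_n^2\to\infty$ implies
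$n^{-1/4}=o(P_n^{1/2})$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t1}$]
We have just seen that $h=O(P_n)$ and $n^{-1/4}=o(P_n^{1/2})$. Also
$\Gamma_n\to0$, since $L_n\le\omega_n$. It suffices to show that
\begin{equation}\label{last}
\omega_n+\theta_n=o(\Gamma_n^{1/2}).
\end{equation}
Indeed, Corollary \ref{c1} then covers the zone (\ref{zone}). Moreover,
(\ref{var}) gives $|\sigma_n-\sigma|\le\Gamma_n^{1/2}$ for large $n$, so
(\ref{sa}) follows from (\ref{coup}).

By the Cauchy--Schwarz inequality and (\ref{sets}),
\[
\theta_n\le\phi_n+\big(\lambda(E_n)/(nh)\big)^{1/2}=\phi_n+o(n^{-1/4})=o(\Gamma_n^{1/2}).
\]
The bound for $\omega_n$ is a variant of Marchaud's inequality. Let $V_k$ be the
$k$-fold convolution of the uniform density on $[-h/2,h/2]$, so that
$L_n=\|f-f*V_1\|$. Fix $|t|\le h$ and write $\nabla g=g(\cdot+t)-g$. The density
$V_k$ is symmetric and unimodal, with $V_k(0)\le A/(h\sqrt k)$. Hence
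$\|\nabla V_k\|\le2hV_k(0)\le A/\sqrt k$. Given $\epsilon>0$, fix a smooth
compactly supported $g$ with $\|f-g\|\le\epsilon^2$. For $m\ge1$,
\[
f=(f-f*V_1)+\sum_{k=1}^{m-1}(f-f*V_1)*V_k+(f-g)*V_m+g*V_m .
\]
Applying $\nabla$ to each term, we find
\[
\omega_n\le AL_n\sqrt m+A\epsilon^2/\sqrt m+h\|g'\| .
\]
With $m=\lceil\epsilon^2/\Gamma_n\rceil$ this is at most
$A\epsilon\,\Gamma_n^{1/2}+O(\Gamma_n)$, and (\ref{last}) follows.
\end{proof}

We turn to the four families of densities studied in \cite{z18}, keeping their
numbering and the notation for the exponents. Assume $h_n\to0$ and
$nh_n^2\to\infty$, and write $l_n=\log\log(1/h_n)$. Constants may now depend on
$f$. By Corollary \ref{c1}, relation (\ref{md}) holds for $0<x_n=o(h_n^{-a})$ as
soon as
\begin{equation}\label{ex}
P_n=O(h_n^{6a}),\qquad\omega_n+\theta_n=O(h_n^{2a}).
\end{equation}
If $f$ vanishes outside $[0,1]$, then $\theta_n\le(nh_n)^{-1/2}=o(h_n^{1/2})$.
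Each zone in \cite{z18} has the form $x_n=o(\min\{\ldots\})$, so for a comparison
it is enough to exhibit suitable terms of that minimum. The lower bounds on $f$
assumed there are not needed.\medskip

\noindent{\bf Example 1.} Let $f$ vanish outside $[0,1]$ and be H\"older
continuous of order $\gamma\in(0,1]$ on $[0,1]$. Then $P_n=O(h_n)$ and
$\omega_n=O(h_n^\gamma)$. Thus (\ref{ex}) holds with
\[
a=\min\{1/6,\ \gamma/2\},
\]
whatever the zeroes of $f$. The minimum in \cite{z18} includes
$h_n^{-\gamma/6}l_n^{1/3}$ and $(h_n\log(1/h_n))^{-t_1}l_n^{1/3}$, where
$t_1\in(0,1/6]$ depends on the order of the zero. It is therefore
$o(h_n^{-a})$.\medskip

\noindent{\bf Example 2.} Let $f$ vanish on $(-\infty,1)$. On $[1,\infty)$, let it
be H\"older continuous of order $\gamma\in(0,1]$, with $f(x)\le Cx^{-p}$, $p>1$.
Again $P_n=O(h_n)$. Splitting the integral at $T=h_n^{-\gamma/p}$ gives
\[
\omega_n=O(h_n^\gamma T+T^{1-p})=O\big(h_n^{\gamma(p-1)/p}\big).
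\]
With $q=\min\{p,3/2\}$, splitting at $h_n^{-1/q}$ gives
\[
\theta_n\le C\int_1^\infty\min\{x^{-q},h_n^{1/2}x^{-q/2}\}\,dx=O\big(h_n^{(q-1)/q}\big).
\]
Hence (\ref{ex}) holds with
\[
a=\min\Big\{\frac16,\ \frac{\gamma(p-1)}{2p}\Big\}.
\]
The minimum in \cite{z18} includes $h_n^{-t_6}l_n^{1/3}$, where
$t_6=\gamma(p-1)/(6p)<a$, so it is $o(h_n^{-a})$.\medskip

\noindent{\bf Example 3.} Let $0<v,\gamma<1$. Suppose that $f$ vanishes outside
$[0,1]$ and that, for $0<x\le y\le1$,
\[
f(x)\le Cx^{-v},\qquad
|f(x)-f(y)|\le C\big(|x-y|^\gamma x^{-v}+|x-y|\,x^{-1-v}\big).
\]
Then $P_n=O(h_n^{1-v})$. Using the second inequality on $[h_n,1-h_n]$ and the
first near the endpoints, we get $\omega_n=O(h_n^\gamma+h_n^{1-v})$. So (\ref{ex})
holds with
\[
a=\min\{(1-v)/6,\ \gamma/2\}.
\]
Up to logarithmic factors, the minimum in \cite{z18} includes $h_n^{-(1-v)t_7}$
and $h_n^{-t_8}$, where $t_7=\frac{1-v}{6(1+2v)}$ and
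$t_8=\frac{\gamma(1-v)}{2(1+2v)}$. The smaller of these two exponents is
$\frac{1-v}{1+2v}\,a<a$, so that minimum is again $o(h_n^{-a})$.\medskip

\noindent{\bf Example 4.} Let $f$ be a finite mixture of densities of the form
$|\beta_j|\,g_j(\beta_j(x-\alpha_j))$, $\beta_j\ne0$, where $g_j$ is as in one of
Examples 1--3 and has exponent $a^{(j)}$. The supports may overlap. In $P_n$,
$\omega_n$ and $\theta_n$, such a change of variable only replaces $h_n$ by
$|\beta_j|h_n$. For a mixture, each of the three quantities is at most the sum of
its values for the components. Hence (\ref{ex}) holds with $a=\min_ja^{(j)}$. By
the preceding comparisons, the zone $0<x_n=o(h_n^{-a})$ contains that of Example 4
in \cite{z18}.

\begin{thebibliography}{99}

\bibitem{bm} J. Beirlant and D. M. Mason, On the asymptotic normality of
$L_p$-norms of empirical functionals, \emph{Math. Methods Statist.} {\bf 4}
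(1995), 1--19.

\bibitem{b} V. Bentkus, A Lyapunov-type bound in $R^d$, \emph{Teor. Veroyatn.
Primen.} {\bf 49} (2004), 400--410.

\bibitem{c} S. Chatterjee, A new method of normal approximation, \emph{Ann.
Probab.} {\bf 36} (2008), 1584--1610.

\bibitem{ch} M. Cs\"org\H{o} and L. Horv\'ath, Central limit theorems for
$L_p$-norms of density estimators, \emph{Probab. Theory Related Fields} {\bf 80}
(1988), 269--291.

\bibitem{d} L. Devroye, Exponential inequalities in nonparametric estimation, in
\emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991, 31--44.

\bibitem{dg} L. Devroye and L. Gy\"orfi, \emph{Nonparametric Density Estimation:
The $L_1$ View}, Wiley, 1985.

\bibitem{er} P. P. B. Eggermont and V. N. LaRiccia, \emph{Maximum Penalized
Likelihood Estimation, Vol. I}, Springer, 2001.

\bibitem{emz} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions:
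quantitative bounds via martingale embedding, arXiv:1806.09087.

\bibitem{fs} X. Fan and Q.-M. Shao, Cram\'er's moderate deviations for
martingales with applications, arXiv:2204.02562.

\bibitem{fks} X. Fang, Y. Koike and Z.-Y. Su, Martingale central limit theorems
in $p$-Wasserstein distance, arXiv:2609.11557.

\bibitem{gmz} E. Gin\'e, D. M. Mason and A. Yu. Zaitsev, The $L_1$-norm density
estimator process, \emph{Ann. Probab.} {\bf 31} (2003), 719--768.

\bibitem{hh} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its
Application}, Academic Press, 1980.

\bibitem{h} L. Horv\'ath, On $L_p$-norms of multivariate density estimators,
\emph{Ann. Statist.} {\bf 19} (1991), 1933--1949.

\bibitem{py} M. D. Penrose and J. E. Yukich, Central limit theorems for some
graphs in computational geometry, \emph{Ann. Appl. Probab.} {\bf 11} (2001),
1005--1041.

\bibitem{y} V. V. Yurinskii, Exponential bounds for large deviations,
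\emph{Theory Probab. Appl.} {\bf 19} (1974), 154--155.

\bibitem{z02} A. Yu. Zaitsev, Estimates of the rate of approximation in a
de-Poissonization lemma, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf 38} (2002), 1071--1086.

\bibitem{z03} A. Yu. Zaitsev, Estimates of the rate of approximation in the CLT
for $L_1$-norm of density estimators, in \emph{High Dimensional Probability III},
Birkh\"auser, 2003; arXiv:1402.1417.

\bibitem{z18} A. Yu. Zaitsev, Moderate deviations for the $L_1$-norm of kernel
density estimators, arXiv:1805.01770.

\end{thebibliography}

\end{document}
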